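# A Randomized Exact Box Test for the Multi-objective Integer Minimum Cost Flow Problem, Polynomial in the Depth of the Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for the Multi-objective Integer Minimum Cost Flow Problem (MOIMCF) must decide whether a box of the objective space contains the vector of a feasible flow. Sedeño-Noda recently gave a one-sided test: the absence of a negative residual cycle for certain weights proves that the box is empty, whereas a cycle leaves the question open. We give a test that decides every box. The *depth* of a box is the least number of distinct feasible objective vectors in a weighted-sum half-space containing it. The negative-cycle test certifies only boxes of depth zero. Our randomized algorithm returns, with high probability, one flow for every feasible vector of the box, in time polynomial in the input size and the depth. The number of objectives is part of the input, and costs, capacities and supplies are encoded in binary. The main tool finds the $K$ smallest *distinct* costs of integer flows in randomized time polynomial in the input size and $K$. For a fixed number of objectives, we also compute a minimal complete set in randomized time polynomial in the input size, the output size and the largest depth of a box with an undominated corner.

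*Keywords:* Multi-objective Integer Minimum Cost Flow; Ranking; Circulations; Randomized Algorithms.

## 1. Introduction

In the MOIMCF, each arc of a capacitated network has $q$ integer costs, and one efficient integer flow is sought for each nondominated objective vector. The vectors that remain to be found lie in a union of boxes [13], so the basic question is whether a given box contains a feasible vector. This question is NP-hard already for $q=2$.

Sedeño-Noda [21, Theorem 4 and Proposition 5] proved a necessary condition. If a partition of the feasible set has a vector in a box of the search region, then the residual network of each of its representatives has a negative cycle for weights adapted to the box. The converse fails, and the algorithm of [21] branches whenever a cycle is found. On the hard instances diagnosed there, most of the work goes into proving that boxes are empty.

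The literature offers three other ways to settle a box. The first ranks the flows by a weighted sum [17, 10, 22, 14], as in the two-phase method [19]. Its cost depends on the number of *flows* below the corner of the box, and exponentially many flows may share one vector. The enumeration of distinct vectors is studied by Könen and Stiglmayr [15]. The closest result on ranking that we know is due to El Maalouly, Haslebacher, Taubner and Wulf [7], who find the $K$-th smallest distinct weight of a perfect matching, with binary weights, in deterministic time $n^{O(K)}$.

The second way uses determinants with random entries [18, 5]. Combined with proximity arguments, it handles binary capacities [16], but it is polynomial only for fixed $q$ and costs encoded in unary. The third applies sparse interpolation [3, 8] to the same determinants. It accepts binary costs, but its time depends on the number of *all* feasible vectors, however far they are from the box.

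Our method ranks vectors instead of flows, and it stops at the corner of the box. It has two ingredients. The first is the fraction-free elimination of Bareiss [2], applied to a polynomial matrix that describes the residual circulations. We truncate each intermediate minor at a degree given by a shortest-path distance. The key observation is that every surviving term, completed by a shortest path, splits into two feasible circulations below the threshold. Few distinct costs below the threshold therefore imply few terms throughout the elimination. The second ingredient is a search for good weights by the ellipsoid method [9], with cuts chosen at random, in the spirit of the sampling of constraints by Clarkson [6].

The contributions are the following. First, the $K$ best distinct objective vectors for any weighted sum are computed, with their flows, in randomized time polynomial in the input size and $K$ (Theorem 2). For bipartite matchings, this replaces the bound $n^{O(K)}$ of [7] by a polynomial, at the price of randomization. Second, every box is decided, and its vectors are listed, in randomized time polynomial in the input size and the depth (Theorem 3). This is the main result, and the certificate of [21] belongs to the case of depth zero (Proposition 1). Third, we bound the time needed to compute a minimal complete set (Theorem 4). Finally, we show that the test can be exponentially faster than ranking flows or branching with weighted-sum certificates (Proposition 4), and that a subpolynomial dependence on the depth would give a subexponential algorithm for Subset Sum (Proposition 5).

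The depth can be exponential in the input size. Our bound therefore complements, and does not contain, the pseudo-polynomial bounds for fixed $q$. The results are theoretical, and no experiments are reported.

Section 2 defines the depth. Section 3 develops the truncated elimination, and Section 4 applies it to flows. Section 5 gives the box test, Section 6 computes a minimal complete set, Section 7 discusses the limits of the test, and Section 8 concludes.

## 2. Flows, boxes and depth

Let $G=(V,A)$ be a directed graph without loops, with $n$ nodes and $m$ arcs. Each node has an integer balance. Each arc $e$ has integer bounds $l_e\le u_e$ and a cost vector $c_e\in\mathbb Z^q$. Let $X$ be the set of feasible integer flows, which we assume to be nonempty, and put
$$c(x)=\sum_{e\in A}c_ex_e,\qquad Y=\{c(x):x\in X\}.$$
A partition in the sense of [21] differs from the original problem only in its bounds, so all our results apply to partitions.

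A vector $v$ *dominates* $v'$ if $v\le v'$ and $v\ne v'$. The set of nondominated vectors of $Y$ is $Y_N$. A *minimal complete set* consists of one flow for each vector of $Y_N$. The *input size* is the binary encoding length of all the data.

For $x\in X$, the residual network $G(x)$ has a forward arc of capacity $u_e-x_e$ and cost $c_e$ when $x_e<u_e$, and a backward arc of capacity $x_e-l_e$ and cost $-c_e$ when $x_e>l_e$. We write $r_a$ and $\gamma_a$ for the capacity and cost of a residual arc $a$. Sending an integer circulation $z$ with $0\le z\le r$ through $G(x)$ gives a flow $x\oplus z\in X$ of cost $c(x)+\sum_a\gamma_az_a$.

**Lemma 1** (Conformal decomposition [1, Section 3.5]). *For $x,y\in X$ there are directed simple circuits of $G(x)$, possibly repeated, whose incidence vectors sum to a circulation $z\le r$ with $y=x\oplus z$. In particular, sending any subfamily of these circuits gives a flow of $X$.*

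The *box* with corner $g\in\mathbb Z^q$ is $\{v:v\le g\}$. In the notation of [21], $g$ is a local upper bound minus the all-ones vector.

**Definition 1** (Depth). *For $\theta\in\mathbb R^q_{\ge0}\setminus\{0\}$, let $Y(\theta,g)=\{v\in Y:\theta\cdot v\le\theta\cdot g\}$. The depth of the box with corner $g$ is*
$$D(g)=\min_{\theta\ge0,\ \theta\ne0}|Y(\theta,g)|.$$

This is the half-space depth of Tukey [23], restricted to nonnegative normals. It counts vectors and not flows. Every set $Y(\theta,g)$ contains all the feasible vectors of the box.

We next recall the test of [21]. Let $x$ minimize $c^s$ over $X$, and let $r\ne s$ satisfy
$$B_s=g_s-c^s(x)\ge0,\qquad B_r=c^r(x)-g_r\ge1.$$
A residual arc $a$ receives the pair $(B_r\gamma_a^s+B_s\gamma_a^r,\ \gamma_a^r)$ if $B_s\ge1$, and the weight $\gamma_a^r$ if $B_s=0$. The box is certified empty when $G(x)$ has no lexicographically negative cycle.

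**Proposition 1** (Negative-cycle certificates have depth zero). *If this test certifies the box, then $D(g)=0$.*

*Proof.* If $B_s=0$, Lemma 1 gives $v_r\ge c^r(x)>g_r$ for all $v\in Y$, so the unit vector $\theta=e_r$ has $Y(\theta,g)=\emptyset$.

Otherwise let $\lambda=B_re_s+B_se_r$, so that $\lambda\cdot g=\lambda\cdot c(x)$. By Lemma 1, every $v\in Y$ satisfies either $\lambda\cdot(v-g)>0$, or $\lambda\cdot(v-g)=0$ and $v_r\ge c^r(x)>g_r$. Since $Y$ is finite, $Y(\lambda+\varepsilon e_r,g)=\emptyset$ for small $\varepsilon>0$. $\square$

## 3. Cycle families of small weight

In this section, $H$ is a directed graph on the nodes $1,\dots,\nu$, without loops or parallel arcs, with weights $w_{ij}\in\mathbb Z_{\ge0}$ encoded in binary. A *cycle family* is a possibly empty set of node-disjoint directed cycles. Let $W$ be the set of weights of the cycle families, and let $W_\tau=W\cap[0,\tau]$ for an integer $\tau\ge0$. Let $d(i,j)$ be the shortest-path distance from $i$ to $j$, with $d(i,i)=0$ and $d(i,j)=+\infty$ if there is no path.

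### 3.1. A generating determinant

Given a positive integer $R$, choose $\xi_{ij}\in\{1,\dots,R\}$ for every arc. Define a matrix $Q$ over $\mathbb Z[t]$ by
$$Q_{ii}=\nu R,\qquad Q_{ij}=\xi_{ij}t^{w_{ij}}\ \text{ for every arc }(i,j),$$
with all other entries zero. The *exponents* of a polynomial are the degrees of its nonzero terms. We write $[f]_\tau$ for the sum of the terms of $f$ of degree at most $\tau$, which is zero if $\tau<0$.

**Lemma 2** (Generating determinant).

(i) *Every exponent of $\det Q$ belongs to $W$.*

(ii) *If the $\xi_{ij}$ are independent and uniform, a given $\alpha\in W$ is an exponent of $\det Q$ with probability at least $1-\nu/R$.*

(iii) *Every principal minor of $Q$ has a nonzero constant term.*

*Proof.* The permutations that contribute to $\det Q$ correspond to the cycle families, with the uncovered nodes as fixed points. This gives (i).

Distinct families give distinct monomials in the $\xi_{ij}$. For $\alpha\in W$, the coefficient of $t^\alpha$ is therefore a nonzero polynomial of degree at most $\nu$ in these variables, and the Schwartz–Zippel lemma [20] gives (ii).

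At $t=0$, every principal submatrix is strictly diagonally dominant, hence nonsingular. This gives (iii). $\square$

For $0\le k<\nu$ and $i,j>k$, let $Q^k_{ij}$ be the minor of $Q$ with rows $1,\dots,k,i$ and columns $1,\dots,k,j$. Put $p_0=1$ and $p_k=Q^{k-1}_{kk}$, so that $p_\nu=\det Q$. Sylvester's identity [2] states that
$$p_{k-1}\,Q^k_{ij}=p_k\,Q^{k-1}_{ij}-Q^{k-1}_{ik}\,Q^{k-1}_{kj},\qquad i,j>k\ge1.\tag{1}$$

A term in the expansion of $Q^k_{ij}$ corresponds to a bijection from its rows to its columns. If $i=j$, the bijection describes a cycle family. If $i\ne j$, following the bijection from $i$ gives a simple path to $j$, and the remaining nodes form a cycle family disjoint from this path, together with fixed points. The degree of the term is the total weight of these arcs. In particular,
$$\text{every exponent of }Q^k_{ij}\text{ is at least }d(i,j).\tag{2}$$

### 3.2. Truncated minors

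The minors may have exponentially many terms, even when $W_\tau$ is small. We keep only the terms of $Q^k_{ij}$ of degree at most
$$\tau_{ij}=\tau-d(j,i).$$
Note that $\tau_{ii}=\tau$. The next two lemmas show that few terms are kept and that they suffice to apply (1).

**Lemma 3** (Few terms). *The polynomial $[Q^k_{ij}]_{\tau_{ij}}$ has at most $|W_\tau|^2$ terms.*

*Proof.* If $i=j$, all its exponents belong to $W_\tau$.

Let $i\ne j$, and let $\alpha\le\tau-d(j,i)$ be an exponent. It is the weight of an $i$–$j$ path together with a cycle family disjoint from that path. Add a shortest simple $j$–$i$ path, counting repeated arcs twice. The resulting multigraph has weight $\alpha+d(j,i)\le\tau$. At every node, its indegree and outdegree are equal and at most two.

Add loops of weight zero until all indegrees and outdegrees equal two. Split each node into a tail copy and a head copy. This gives a 2-regular bipartite multigraph. Its components are even cycles, so it is the union of two perfect matchings. After the loops are deleted, each matching is a cycle family of $H$.

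Let $\alpha_1$ and $\alpha_2$ be the weights of these two families. They are nonnegative, and
$$\alpha+d(j,i)=\alpha_1+\alpha_2\le\tau.$$
Hence $\alpha_1,\alpha_2\in W_\tau$, which leaves at most $|W_\tau|^2$ possible values for $\alpha$. $\square$

**Lemma 4** (Consistency of the truncation). *The terms of degree at most $\tau_{ij}$ on the right-hand side of (1) do not change if each factor $Q^{k-1}_{ab}$, including $p_k=Q^{k-1}_{kk}$, is replaced by $[Q^{k-1}_{ab}]_{\tau_{ab}}$.*

*Proof.* For the first product, this holds because all exponents are nonnegative and $\tau_{ij}\le\tau=\tau_{kk}$.

For the second, let $\alpha$ and $\beta$ be exponents of $Q^{k-1}_{ik}$ and $Q^{k-1}_{kj}$ with $\alpha+\beta\le\tau-d(j,i)$. By (2) and the triangle inequality,
$$\alpha\le\tau-d(k,j)-d(j,i)\le\tau-d(k,i)=\tau_{ik},$$
$$\beta\le\tau-d(j,i)-d(i,k)\le\tau-d(j,k)=\tau_{kj}.$$
Thus both terms survive the truncation. $\square$

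### 3.3. Truncated elimination

Algorithm 1 applies (1) with a limit on the number of terms. The division by $p_{k-1}$ starts from the term of lowest degree.

---

**Algorithm 1:** TruncatedDeterminant$(Q,\tau,K)$

**Output:** $[\det Q]_\tau$, or OVERFLOW.

1. Compute the distances $d(i,j)$. Set $b_{ij}\leftarrow[Q_{ij}]_{\tau_{ij}}$ for all $i,j$, and set $p\leftarrow1$.
2. For $k=1,\dots,\nu-1$, execute steps 3 and 4.
3. For all $i,j>k$:
   - Set $\rho\leftarrow[b_{kk}b_{ij}-b_{ik}b_{kj}]_{\tau_{ij}}$ and $h\leftarrow0$.
   - While $\rho\ne0$: let $\sigma$ be the lowest term of $\rho$ divided by $p(0)$; set $h\leftarrow h+\sigma$ and $\rho\leftarrow[\rho-\sigma p]_{\tau_{ij}}$; if $h$ has more than $K^2$ terms, return OVERFLOW.
   - Set $b_{ij}\leftarrow h$.
4. Set $p\leftarrow b_{kk}$.
5. Return $b_{\nu\nu}$.

---

**Proposition 2** (Truncated determinant). *Algorithm 1 returns $[\det Q]_\tau$ or OVERFLOW, and it returns OVERFLOW only if $|W_\tau|>K$. It uses $O(\nu^3K^4\log(K+1))$ arithmetic operations on integers whose length is polynomial in the encoding lengths of $H$, $\tau$, $R$ and $K$.*

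*Proof.* We claim that, at the start of round $k$, we have $b_{ij}=[Q^{k-1}_{ij}]_{\tau_{ij}}$ for $i,j\ge k$, and $p=[p_{k-1}]_\tau$. This holds for $k=1$.

Suppose that it holds for $k$. By (1) and Lemma 4, the identity
$$\rho=\big[p_{k-1}\,(Q^k_{ij}-h)\big]_{\tau_{ij}}$$
holds when the while loop starts. Each iteration preserves it, because $\tau_{ij}\le\tau$. By Lemma 2(iii), $p_{k-1}(0)\ne0$. Hence $\rho=0$ exactly when $Q^k_{ij}-h$ has no term of degree at most $\tau_{ij}$. Otherwise, $\sigma$ is the lowest term of $Q^k_{ij}-h$. The loop therefore produces the terms of $[Q^k_{ij}]_{\tau_{ij}}$, one per iteration, which proves the claim. If there are more than $K^2$ of them, Lemma 3 gives $|W_\tau|>K$.

Polynomials are stored as search trees of their nonzero terms. Each $b_{ij}$ has at most $K^2$ terms, so the products and the division for one entry take $O(K^4\log(K+1))$ operations. The coefficients of the $b_{ij}$ and of $h$ are coefficients of minors of $Q$, of absolute value at most $\nu!\,(\nu R)^\nu$. Those of $\rho$ are sums of $O(K^4)$ products of two such coefficients. $\square$

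**Theorem 1** (Smallest weights of cycle families). *Given $H$, an integer $K\ge1$ and $\eta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\eta$, one cycle family for each of the $\min\{K,|W|\}$ smallest elements of $W$. Its time is polynomial in the encoding length of $H$, in $K$ and in $\log(1/\eta)$.*

*Proof.* Let $R$ be the least power of two with $R\ge3K\nu^3/\eta$, and draw the $\xi_{ij}$. By Lemma 2(ii), the $\min\{K+1,|W|\}$ smallest elements of $W$ are all exponents of $\det Q$, except with probability $(K+1)\nu/R$. Assume that they are.

Accept a threshold $\tau$ if Algorithm 1 returns a polynomial with at most $K$ terms. If $|W_\tau|\le K$, then $\tau$ is accepted and the exponents of the output are exactly $W_\tau$. If $|W_\tau|>K$, the algorithm overflows or returns at least $K+1$ terms. Binary search therefore finds the largest accepted $\tau$ between $0$ and the sum of all arc weights. Its set $W_\tau$ consists of the required values.

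To obtain a family of weight $\alpha\in W_\tau$, examine the arcs one at a time. Delete an arc if $\alpha$ is still the weight of a family in the current graph without that arc. This is decided by Algorithm 1 with threshold $\alpha$ and fresh random entries. A subgraph has at most $K$ family weights in $[0,\alpha]$, so no overflow occurs, and each decision is wrong with probability at most $\nu/R$.

If all decisions are right, the final graph contains a family of weight $\alpha$. This family uses every remaining arc, since an unused arc would have been deleted. The remaining arcs are thus the required family.

There are at most $K\nu^2$ decisions, so the total probability of error is at most $((K+1)\nu+K\nu^3)/R\le\eta$. Proposition 2 bounds the time of every run. $\square$

## 4. Ranking the objective vectors

For $\theta\in\mathbb Q^q$, write $v\prec_\theta v'$ if $(\theta\cdot v,v_1,\dots,v_q)$ is lexicographically smaller than $(\theta\cdot v',v'_1,\dots,v'_q)$. This is a total order on $Y$.

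We first express this order by a scalar cost. Scale $\theta$ to an integer vector, and put
$$\Delta=2+\max_r\sum_{e\in A}|c_e^r|(u_e-l_e),\qquad \omega(v)=\Delta^q\,\theta\cdot v+\sum_{r=1}^q\Delta^{q-r}v_r.$$
Two vectors of $Y$ differ by at most $\Delta-1$ in each component, and $(\Delta-1)\sum_{i=0}^{j-1}\Delta^i<\Delta^j$. Hence, on $Y$, we have $v\prec_\theta v'$ if and only if $\omega(v)<\omega(v')$.

The arc costs $\omega(c_e)$ have polynomial length. In polynomial time we can compute a minimum cost flow $x$ for them, together with integer potentials that give every arc $a$ of $G(x)$ a reduced cost $\bar\omega_a\ge0$ [1]. Costs and reduced costs agree on circulations.

The next lemma removes the dependence on the size of the capacities.

**Lemma 5** (Few circuits). *The $j$-th vector of $Y$ in the order $\prec_\theta$ is attained by a flow $x\oplus z$, where $z\le r$ is the sum of at most $j-1$ simple circuits of $G(x)$.*

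*Proof.* Take a flow with this vector and decompose it by Lemma 1. Every circuit has nonnegative scalar cost. Remove those of cost zero. The flow remains feasible and keeps its scalar cost, so it keeps its vector.

Now send the remaining circuits one at a time, starting from $x$. This gives feasible flows of strictly increasing scalar cost, the last of which has the $j$-th smallest value. There are therefore at most $j-1$ circuits. $\square$

**Theorem 2** (Ranking of distinct vectors). *Given an instance with any $q\ge1$, a vector $\theta\in\mathbb Q^q$, an integer $K\ge1$ and $\eta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\eta$, one flow for each of the first $\min\{K,|Y|\}$ vectors of $Y$ in the order $\prec_\theta$. Its time is polynomial in the input size, the encoding length of $\theta$, $K$ and $\log(1/\eta)$.*

*Proof.* If $K=1$ or $G(x)$ has no arcs, return $x$. Otherwise build a graph $H$ whose nodes are $\min\{r_a,K\}$ copies of each residual arc $a$, so that $\nu\le2mK$. Whenever the head of $a$ is the tail of $a'$, join each copy of $a$ to each copy of $a'$ by an arc of weight $\bar\omega_a$.

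A cycle of $H$ describes a closed walk in $G(x)$. Given a cycle family, let $z_a$ be the number of copies of $a$ that it covers. Then $z$ is a circulation with $z\le r$, and the family has weight $\omega(c(x\oplus z))-\omega(c(x))$. Consequently,
$$W\subseteq\{\omega(v)-\omega(c(x)):v\in Y\}.\tag{3}$$

Conversely, for $j\le K$, the circuits of Lemma 5 use each arc $a$ at most $\min\{r_a,K\}$ times. Assigning distinct copies to these uses gives a cycle family of $H$. Hence $W$ contains the $\min\{K,|Y|\}$ smallest elements of the right-hand side of (3). Theorem 1 returns families with these weights, and the corresponding flows $x\oplus z$ are the required ones. $\square$

Feasibility is easy to check, so we may assume that every run returns only feasible flows, with distinct vectors. Taking $q=1$ and an assignment network gives the following consequence.

**Corollary 1** (Bipartite matchings). *The $K$ smallest distinct weights of perfect matchings in a bipartite graph with binary weights can be found, with one matching for each, in randomized time polynomial in the input size and $K$.*

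## 5. The exact box test

If a weight vector attaining $D(g)$ were known, Theorem 2 with $K=D(g)+1$ would decide the box. We now show that neither this vector nor $D(g)$ has to be known.

### 5.1. Searching for the weights

We use the ellipsoid method in the following form [9, Theorem 6.4.1]. Let $\Theta\subseteq\mathbb R^q$ be a polyhedron defined by inequalities of encoding length at most $\varphi$. Suppose that an oracle, given a rational point, either confirms that it lies in $\Theta$ or returns a defining inequality that it violates. Then one can find a point of $\Theta$, or conclude that $\Theta$ is empty, in at most $L$ steps, where $L$ is polynomial in $q$ and $\varphi$.

Our inequalities have the forms
$$\theta_r\ge0,\qquad\sum_{r=1}^q\theta_r\ge1,\qquad(v-g)\cdot\theta\ge1\quad(v\in Y).\tag{4}$$
Thus $\varphi$ and $L\ge1$ can be fixed in advance as polynomials in the input size, including that of $g$.

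---

**Algorithm 2:** BoxTest$(g,K,\eta)$, with $K$ a power of two

**Output:** One flow for each vector of $Y$ in the box, or FAIL.

1. Make $s=\lceil\log_2(2/\eta)\rceil$ independent trials. In each trial, run the ellipsoid method for at most $L$ steps and answer its queries $\theta$ by steps 2–5. A repeated query receives its earlier answer. If the method outputs a point, treat that point as one last query.
2. If $\theta$ violates $\theta\ge0$ or $\sum_r\theta_r\ge1$, answer with a violated inequality.
3. Otherwise, list the first $K$ vectors for $\prec_\theta$ by Theorem 2, with error probability $\eta/(2s(L+1))$.
4. If fewer than $K$ listed vectors satisfy $\theta\cdot v\le\theta\cdot g$, stop and return the listed flows whose vectors satisfy $v\le g$.
5. Otherwise, choose one of the $K$ listed vectors $v$ uniformly at random, and answer with its inequality in (4), which $\theta$ violates.
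6. If no trial stops at step 4, return FAIL.

---

**Proposition 3** (Test with a limit). *Algorithm 2 takes time polynomial in the input size, $K$ and $\log(1/\eta)$. With probability at least $1-\eta$, both of the following hold.*

(i) *If it does not return FAIL, it returns one flow for each vector of $Y$ in the box.*

(ii) *If $K\ge2L\,D(g)$, it does not return FAIL.*

*Proof.* There are at most $s(L+1)$ queries, each of polynomial length. Theorem 2 gives the time bound, and the probability that some ranking is wrong is at most $\eta/2$. It remains to analyse the algorithm with every ranking replaced by a correct one.

If the algorithm stops at step 4, the list contains all of $Y(\theta,g)$, because these vectors come first in the order $\prec_\theta$. Since $\theta\ge0$, it contains every vector of $Y$ in the box. This proves (i).

For (ii), let $\theta^*$ attain $D(g)$, put $T=Y(\theta^*,g)$, and define
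$$\Theta=\Big\{\theta\ge0:\ \sum_r\theta_r\ge1,\quad(v-g)\cdot\theta\ge1\ \text{ for all }v\in Y\setminus T\Big\}.$$
A sufficiently large multiple of $\theta^*$ lies in $\Theta$, so $\Theta\ne\emptyset$. Every $\theta\in\Theta$ has $Y(\theta,g)\subseteq T$. Moreover $|T|=D(g)<K$, because $K\ge1$ and $K\ge2LD(g)$. A query that belongs to $\Theta$ therefore stops the algorithm at step 4.

Each execution of step 5 chooses a vector of $T$ with probability at most $D(g)/K$. The ellipsoid method receives at most $L$ answers in one trial. With probability at least $1-LD(g)/K\ge1/2$, none of them comes from $T$, and then all of them are defining inequalities of $\Theta$. In that case, unless the trial has already stopped at step 4, the method outputs a point of $\Theta$, and the last query stops it.

All $s$ trials therefore fail with probability at most $2^{-s}\le\eta/2$. $\square$

### 5.2. The main theorem

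**Theorem 3** (Exact box test). *Let an MOIMCF instance be given, with any number $q$ of objectives and with costs, bounds and balances encoded in binary. Let $g\in\mathbb Z^q$ and $\delta\in(0,1)$. There is a randomized algorithm that, with probability at least $1-\delta$, returns one flow for each $v\in Y$ with $v\le g$, within time polynomial in the input size, $D(g)$ and $\log(1/\delta)$. In particular, it decides whether the box contains a feasible vector.*

*Every returned flow is feasible and has its vector in the box. If $D(g)=0$, and in particular whenever the negative-cycle test of Section 2 certifies the box, the algorithm reports the empty box in deterministic polynomial time.*

*Proof.* For $j=1,2,\dots$, call Algorithm 2 with $K=2^{j-1}$ and $\eta=\delta/(2j^2)$, until it does not return FAIL. Since $\sum_j\delta/(2j^2)<\delta$, the conclusions of Proposition 3 hold for all calls with probability at least $1-\delta$. The answer is then correct, and the last call has $K\le\max\{1,4LD(g)\}$. This gives the time bound. Step 4 returns only feasible flows with vectors in the box.

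If $D(g)=0$, the set $T$ in the proof of Proposition 3 is empty. The first trial of the call with $K=1$ then stops at step 4. It computes only minimum cost flows and makes no random choice. Proposition 1 completes the proof. $\square$

An empty box remains empty in all subpartitions, so the answer can be inherited like the certificates of [21].

## 6. Computing a minimal complete set

Early boxes of the search region may be very deep because they contain many vectors. To find one new vector, however, we only need to test corners near the nondominated set.

Let $y^I$ be the ideal point, and put $M_r=\sum_e\max\{c_e^rl_e,c_e^ru_e\}$. Every $v\in Y$ satisfies $y^I\le v\le M$. Define
$$D^*=\max\{D(g):g\in\mathbb Z^q,\ g\le M,\ \text{no vector of }Y\text{ dominates }g\}.$$
The corners in this maximum are the nondominated vectors and the corners $g\le M$ of empty boxes. In particular, $D^*\ge1$.

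**Theorem 4** (Minimal complete set). *There is a randomized algorithm that, with probability at least $1-\delta$, returns a minimal complete set within time $(|Y_N|+1)^{q+2}$ times a polynomial in the input size, $D^*$ and $\log(1/\delta)$.*

*Proof.* Choose one value of $L$ valid for all corners between $y^I$ and $M$. Give the $j$-th call to Algorithm 2 the error probability $\delta/(2j^2)$, and assume that the conclusions of Proposition 3 hold for every call.

*Finding one vector.* Given $g\le M$, we find a nondominated vector $v\le g$ or report that the box is empty. If $g\not\ge y^I$, it is empty. Otherwise, try $K=1,2,4,\dots$ as described below. Every tested corner is at most $g$. As soon as a test returns a nonempty list, we output a componentwise minimal vector of that list, with its flow. This vector is nondominated, because any vector that dominates it lies in the same tested box.

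For a given $K$, first test $g$. If the test returns the empty list, report that the box is empty. If it returns FAIL, set $g'=g$ and process $r=1,\dots,q$ in turn. At stage $r$, perform a binary search on the $r$-th component of $g'$, with the other components fixed. Maintain a lower value whose box is known to be empty, initially $y^I_r-1$, and an upper value whose test has failed, initially $g'_r$. When the two values are consecutive, set $g'_r$ to the upper one. If all $q$ stages end without a vector being found, double $K$.

Suppose that $K$ is doubled, and consider the final $g'$. For every $r$, the box with corner $g'-e_r$ is contained in the empty box found at stage $r$, since later stages only decrease components. Hence no vector of $Y$ dominates $g'$, and $D(g')\le D^*$. The test of $g'$ failed, so Proposition 3(ii) gives $K<2LD^*$.

The search therefore ends with $K\le4LD^*$. Each value of $K$ needs a number of tests polynomial in the input size.

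*Finding all vectors.* Let $U\subseteq Y_N$ be the set of vectors already found. As in the representation of the search region [13], consider the corners $g$ such that
$$g_r\in\{M_r\}\cup\{z_r-1:z\in U\}\quad\text{for all }r,$$
and such that no $z\in U$ satisfies $z\le g$. There are at most $(|U|+1)^q$ of them.

Their boxes cover $Y_N\setminus U$. Indeed, for $v\in Y_N\setminus U$, take
$$g_r=\min\big(\{M_r\}\cup\{z_r-1:z\in U,\ z_r>v_r\}\big).$$
Then $v\le g$. Every $z\in U$ has a component $z_r>v_r$, and hence $z_r>g_r$.

Apply the preceding search to these corners. If it finds a vector, add it to $U$ and start a new round. Otherwise $U=Y_N$. There are $|Y_N|+1$ rounds, and each corner is compared with at most $|Y_N|$ vectors, which gives the bound. $\square$

A parameter besides the input and output sizes is to be expected here. Unless P = NP, even the biobjective shortest path problem has no deterministic output-polynomial algorithm [4].

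## 7. Strength and limits of the test

A *chain with $k$ stages* has nodes $0,\dots,k$ and sends one unit from node $0$ to node $k$. Stage $i$ offers two routes from $i-1$ to $i$: a direct arc, and a path of two arcs through an additional node. All arcs have bounds $0$ and $1$. The chain has $3k$ arcs and $2^k$ flows. The following example adapts the parity construction of Jeroslow [12].

**Proposition 4** (Exponential separation). *Let $k$ be odd. Give the direct route of each stage the cost $(2,0)$ and the other route the cost $(0,2)$, and let $g=(k,k)$. Then the following hold.*

(i) *The box is empty and has depth $(k+1)/2$.*

(ii) *For every $\theta$, at least $2^{k-1}$ flows $y$ satisfy $\theta\cdot c(y)\le\theta\cdot g$.*

(iii) *Any cover of $X$ by partitions obtained by tightening arc bounds, in each of which the box has depth zero, has at least $2^{(k+1)/2}$ members.*

*Proof.* A flow with $j$ direct routes has the vector $v=(2j,2k-2j)$. It is not in the box, since $k$ is odd. Moreover,
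$$\theta\cdot(v-g)=(\theta_1-\theta_2)(2j-k).$$
This is nonpositive for exactly half of the vectors and half of the flows if $\theta_1\ne\theta_2$, and for all of them otherwise. This proves (i) and (ii).

A nonempty partition fixes the routes of some stages and leaves the others free. If it fixes at most $(k-1)/2$ stages, it contains flows with $j=(k-1)/2$ and $j=(k+1)/2$. The corner $g$ is the midpoint of their vectors, so the depth is positive. A partition of depth zero therefore contains at most $2^{(k-1)/2}$ flows, which proves (iii). $\square$

By Proposition 1, any branching on arc bounds that closes its leaves with the negative-cycle test needs exponentially many leaves for this box. Ranking flows also takes exponential time, whereas Theorem 3 takes polynomial time.

**Proposition 5** (Limits). *The following hold already for $q=2$.*

(i) *A box test with time $(D(g)+1)^{o(1)}$ times a polynomial in the input size would solve Subset Sum with $k$ numbers in time $2^{o(k)}$ times a polynomial.*

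(ii) *A deterministic test with the time bound of Theorem 3 would solve Exact Matching on bipartite graphs in polynomial time.*

*Proof.* (i) Given numbers $a_1,\dots,a_k$ and a target $S$, give the routes of stage $i$ the costs $(a_i,0)$ and $(0,a_i)$. Let $g=(S,\sum_ia_i-S)$. The box contains a feasible vector exactly when $S$ is a subset sum, and $D(g)\le2^k$.

(ii) Exact Matching asks for a perfect matching with exactly $S$ red edges. Let each side of the graph have $k$ nodes. In its assignment network, give red edges the cost $(1,0)$ and the other edges the cost $(0,1)$, and let $g=(S,k-S)$. The box contains a feasible vector exactly when the required matching exists, and $D(g)\le|Y|\le k+1$. $\square$

The conclusion of (i) contradicts the Exponential Time Hypothesis [11], in its randomized form if the test is randomized. Derandomizing Exact Matching is a long-standing problem. A recent preprint [24] claims a solution for bipartite graphs, which we do not use.

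## 8. Conclusions

A negative-cycle detection certifies a box when a weighted sum separates it from all feasible vectors. We have shown that the box can still be decided in randomized polynomial time when some weighted sum separates it from all but polynomially many distinct vectors. The weights need not be known, and no restriction is placed on the number of objectives or on the size of the data.

The result rests on one property of residual networks: a partial circulation that can be closed below a cost threshold splits, once closed, into two feasible circulations below that threshold. This keeps a truncated elimination sparse and allows objective vectors to be ranked without ranking their flows.

The polynomial bounds have high degree. Reducing them enough for use within a branching algorithm, and removing the randomization, remain open.
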